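# Sampling Few to Optimize over Many: The Optimal Rate of Randomized Frank-Wolfe for Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $\theta$-logarithmically-homogeneous self-concordant barrier over the convex hull of $\widetilde N$ vectors, when the linear oracle searches only $R$ random vectors per iteration. This problem arises in D-optimal design for ranking feedback. Thekumparampil et al. showed that the randomized Frank-Wolfe method solves it to accuracy $\varepsilon$ in $O((\widetilde N/R)\,\theta^2/\varepsilon)$ iterations, up to a term for the initial gap. We show that caching the previously selected vectors improves this to
$$O\Big(\frac{\theta^2}{\varepsilon}+\frac{\widetilde N}{R}\Big(\frac{\theta^2}{\varepsilon}\Big)^{1/3}\Big)$$
under the same assumptions. Whenever this quantity is at most $\widetilde N$, it is optimal among all methods that query the same oracle and combine its answers. Without the cache, the earlier bound is tight. For D-optimal design, we obtain sharper rates both with and without the cache.

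## 1 Introduction

Choosing which questions to ask is a central problem in learning from human feedback. If an annotator ranks $K$ out of $N$ items at a time, there are $\binom NK$ possible questions, and a D-optimal design is a distribution over all of them. The Frank-Wolfe (FW) method suits this problem because its iterates are sparse. However, its *linear minimization oracle (LMO)* examines every question in every iteration.

Thekumparampil et al. [1] avoid this by restricting the LMO to $R$ random candidates out of $\widetilde N$. Their main theorem holds for any *logarithmically-homogeneous self-concordant barrier (LHSCB)*. It multiplies the $O(\theta^2/\varepsilon)$ rate of deterministic FW [2] by $\widetilde N/R$, which cancels the saving per iteration. In this work, we determine how much subsampling really costs.

Our contributions are the following.

**(1)** We show that a randomized FW method with a cache, called `CacheWolfe`, pays the factor $\widetilde N/R$ only on the cube root of $\theta^2/\varepsilon$ (Theorem 2). The bound holds for every LHSCB and involves no dimension or condition number.

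**(2)** We prove a matching lower bound that allows randomization, arbitrary query directions, and unlimited computation (Theorem 4). We also show that the method of [1] cannot attain the new rate (Proposition 1).

**(3)** For D-optimal design in dimension $d$, we reduce the coefficient of $\binom NK/R$ from $d^2/\varepsilon$ to $\min\{(d/\varepsilon)^{1/2},(d^2/\varepsilon)^{1/3}\}$. For the unmodified algorithm of [1], we reduce it to $d/\varepsilon$ (Theorem 3).

**Related work:** The closest results are [1] and its smooth counterpart by Kerdreux et al. [3]. To our knowledge, [1] gives the best previous rate for LHSCBs with a subsampled oracle. The ingredients of our algorithm are known. The away-step method of [3] searches the active set together with the sample, and lazy FW methods [4] use a cache and a threshold. What is new is the rate and its optimality. Appendix A discusses other work and the origins of our proof ideas.

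Section 2 states the problem, and Section 3 recalls the randomized FW method. Section 4 presents our algorithm and its rates. Section 5 gives the lower bound, and Section 6 concludes. The proofs are in Appendices B and C.

## 2 Setting

Let $[n]=\{1,\dots,n\}$. We write $e_i$ for a standard basis vector and $\mathbf 1_I=\sum_{i\in I}e_i$. As in [1], we consider
$$F^*=\min_{y\in\mathcal Y}F(y),\qquad F(y)=f(\mathcal Ay),\qquad \mathcal Y=\operatorname{conv}(\mathcal V). \tag{1}$$
The set $\mathcal V$ consists of $\widetilde N$ vectors, called *atoms*. The linear map $\mathcal A$ sends each atom $v$ to a point $a_v$ of a regular cone $\mathcal K$. The function $f$ is a $\theta$-LHSCB with $\theta\ge1$. That is, it is self-concordant on $\operatorname{int}\mathcal K$, tends to $+\infty$ at the boundary, and satisfies $f(\lambda u)=f(u)-\theta\log\lambda$ for $\lambda>0$.

We are given $y_0\in\mathcal Y$ with $\mathcal Ay_0\in\operatorname{int}\mathcal K$. The *gap* of an iterate $y_t$ is $\delta_t=F(y_t)-F^*$.

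In D-optimal design for ranking, the items have features $x_1,\dots,x_N\in\mathbb R^d$. There is one atom for each $K$-subset $S$, with image $\sum_{j<k\in S}(x_j-x_k)(x_j-x_k)^\top$. Here $f=-\log\det$, $\theta=d$, and $\widetilde N=\binom NK$.

The *randomized LMO* receives a linear function. It draws a fresh uniformly random $R$-subset of $\mathcal V$ and returns a minimizer over that subset. We assume $1\le R\le\widetilde N$ and put $p=R/\widetilde N$.

Let $w(u)=-\nabla f(u)$ and $\|h\|_u^2=\langle h,\nabla^2f(u)h\rangle$. We use three standard facts [5, Chapter 2; 6, Chapter 4], in which $u\in\operatorname{int}\mathcal K$.

- **(F1)** $\langle w(u),u\rangle=\theta$, and $\|a\|_u\le\langle w(u),a\rangle$ for all $a\in\mathcal K$.
- **(F2)** If $\|h\|_u<1$, then $u+h\in\operatorname{int}\mathcal K$ and $f(u+h)\le f(u)-\langle w(u),h\rangle+\omega(\|h\|_u)$, where $\omega(z)=-z-\log(1-z)$.
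- **(F3)** If $\varphi$ is a $\theta$-LHSCB for a regular cone, then $f(u)=\sup_w\{-\langle w,u\rangle-\varphi(w)\}$ is a $\theta$-LHSCB for the dual cone. Moreover, $w=-\nabla f(u)$ if and only if $u=-\nabla\varphi(w)$, and then $\nabla^2f(u)=\nabla^2\varphi(w)^{-1}$.

## 3 Randomized Frank-Wolfe Method

The randomized FW method calls the randomized LMO on $\nabla F(y_t)$ and performs an exact line search toward the answer. Theorem 3 of [1], restated there as Theorem 7, shows that $\mathbb E[\delta_T]\le\varepsilon$ after
$$T=O\Big(\frac{\widetilde N}R\Big[\frac{\theta^2}\varepsilon+(\delta_0+\theta)\log\Big(2+\frac{\widetilde N}R\delta_0\Big)\Big]\Big) \tag{2}$$
iterations. A better analysis of this method cannot improve the leading term.

**Proposition 1.** *Let $\theta\ge3$, $0<\varepsilon\le1/128$, and $\widetilde N\ge3$. There is an instance of (1) with $\delta_0\le1$ on which the randomized FW method has $\mathbb E[\delta_T]>\varepsilon$ for all $T\le\frac1{1152}\frac{\widetilde N}R\frac{\theta^2}\varepsilon$.*

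The instance (Appendix C.2) has only two useful atoms. The method has to alternate between them, and each time it waits for the next one to be sampled again.

## 4 `CacheWolfe`: Randomized Frank-Wolfe with Cached Atoms

### 4.1 Cache and Thresholds

Define the *score* of an atom at iteration $t$ by
$$s_t(v)=\log\frac{\langle w(\mathcal Ay_t),a_v\rangle}{\theta}\in[-\infty,\infty).$$
Maximizing the score is the same as minimizing $\langle\nabla F(y_t),v\rangle$.

> **Algorithm 1: `CacheWolfe`**
>
> **Input:** $y_0$, sample size $R$, thresholds $\tau_0,\dots,\tau_{T-1}\ge0$. Set $\mathcal W_0=\emptyset$.
>
> For $t=0,\dots,T-1$:
>
> 1. Draw a uniformly random $R$-subset $\mathcal R_t\subseteq\mathcal V$.
> 2. Choose $v_t\in\arg\max_{v\in\mathcal R_t\cup\mathcal W_t}s_t(v)$.
> 3. If $s_t(v_t)\ge\tau_t$, make a *move*: let $y_{t+1}$ minimize $F$ on the segment $[y_t,v_t]$, and set $\mathcal W_{t+1}=\mathcal W_t\cup\{v_t\}$.
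> 4. Otherwise, set $y_{t+1}=y_t$ and $\mathcal W_{t+1}=\mathcal W_t$.
>
> **Return** $y_T$.

Steps 1 and 2 need one call to the randomized LMO, whose answer is compared with the best cached atom.

We consider two choices of thresholds. *Zero thresholds* need no knowledge of $\varepsilon$ or $\delta_0$. *Staged thresholds*, specified in Lemma 8, are halved at fixed times and keep the cache small.

### 4.2 Convergence Rate

Let $\Delta\ge\delta_0$ and $0<\varepsilon\le\Delta$, and put
$$\overline M=\frac{\theta^2}\varepsilon+\theta\log\Big(1+\frac\Delta\theta\Big).$$

**Theorem 2.** *On every instance of (1), `CacheWolfe` with zero or staged thresholds has $\mathbb E[\delta_T]\le\varepsilon$ after*
$$T=O\Big(\overline M+\frac{\widetilde N}R\Big[\Big(\frac{\theta^2}\varepsilon\Big)^{1/3}+\min\{\Delta,\theta\}\log(2+\Delta)\Big]\Big)$$
*iterations. With staged thresholds, the number $M$ of moves satisfies $\mathbb E[M^2]^{1/2}=O(\overline M)$. The constants are absolute.*

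With $\Delta=\delta_0$, this improves both terms of (2).

To see where the cube root comes from, fix an optimal distribution over the atoms and let the current gap be $\delta\le1$. Suppose that the atoms of high score carry optimal mass $\mu$. Within $\widetilde N/R$ iterations, the cache gains mass of order $\mu$, and it can gain mass at most one in total. If $\mu$ is small, then some atom has a very high score, and a step toward it removes a fraction of order $\delta/(\theta\mu)^2$ of the gap. The larger of these two quantities is always at least $(\delta/\theta^2)^{1/3}$.

For the log-determinant, the contributions of different atoms add up, which gives better rates.

**Theorem 3.** *Let $f=-\log\det$ on $d\times d$ matrices, so that $\theta=d$. The matrices $a_v\succeq0$ may have any rank.*

*(a) The conclusions of Theorem 2 hold with*
$$T=O\Big(\overline M+\frac{\widetilde N}R\Big[\min\Big\{\Big(\frac d\varepsilon\Big)^{1/2},\Big(\frac{d^2}\varepsilon\Big)^{1/3}\Big\}+\log\Big(1+\frac\Delta d\Big)\Big]\Big).$$

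*(b) The randomized FW method, without a cache, has $\mathbb E[\delta_T]\le\varepsilon$ after*
$$T=O\Big(\Big(d+\frac{\widetilde N}R\Big)\Big(\frac d\varepsilon+\log\Big(1+\frac\Delta d\Big)\Big)\Big).$$

Setting $\widetilde N=\binom NK$ gives the rates for ranking. Part (b) applies to the algorithm `DopeWolfe` of [1], with exact line search and no regularization, and improves its Corollary 4.

### 4.3 Total Cost

The scores of cached atoms change only after a move. The algorithm therefore evaluates at most $RT+M\min\{M,\widetilde N\}$ scores, and it uses $M$ line searches and $M+1$ gradients.

Let $\kappa=\theta^2/\varepsilon$ and $\Delta\le1$. With staged thresholds, the expected cache size is $O(\kappa)$, and the expected number of score evaluations is
$$O\big(\widetilde N\kappa^{1/3}+R\kappa+\kappa\min\{\kappa,\widetilde N\}\big).$$
The bounds of [1] and [2] both give $O(\widetilde N\kappa)$. Ours is never of larger order, and it is of smaller order when $1\ll\kappa\ll\widetilde N$ and $R\ll\widetilde N$.

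## 5 Lower Bound

A *sampling method* knows $f$, $\mathcal A$, $y_0$, $\widetilde N$, and $R$. It makes at most $T$ calls to the randomized LMO, with arbitrary adaptive and randomized queries. It outputs a point in the convex hull of $y_0$ and the answers, as in the model of Lan [7]. Its computation and memory are unlimited. The oracle breaks ties lexicographically.

**Theorem 4.** *Let $\theta\ge3$, $0<\varepsilon\le1/128$, $\widetilde N\ge2$, and $1\le R\le\widetilde N$. Suppose that a sampling method has expected gap at most $\varepsilon$ on every instance of (1) with parameter $\theta$, $\widetilde N$ atoms, and $\delta_0\le1$. Then, for an absolute constant $c>0$,*
$$T\ge c\,\min\Big\{\widetilde N,\ \frac{\theta^2}\varepsilon+\frac{\widetilde N}R\Big(\frac{\theta^2}\varepsilon\Big)^{1/3}\Big\}.$$

`CacheWolfe` is a sampling method. So Theorem 2 with $\Delta=1$ is optimal whenever its bound is $O(\widetilde N)$. A cap of roughly $\widetilde N$ is unavoidable in a statement for all $R$. Indeed, for $R=1$, a method sees every atom with probability at least $1-\varepsilon$ within $O(\widetilde N\log(\widetilde N/\varepsilon))$ calls.

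## 6 Conclusions

We showed that subsampling the LMO costs an additive $(\widetilde N/R)(\theta^2/\varepsilon)^{1/3}$ iterations, and that a cache of selected atoms attains this rate.

Several questions remain. First, our lower bound uses a barrier for the second-order cone, so we do not know whether Theorem 3(a) is optimal for the log-determinant. Second, we do not claim that the dependence on a large initial gap is optimal. Finally, the rates for ranking still contain $\binom NK/R$, because uniform sampling ignores the structure of the subsets.

## A Related Work

Several methods with full access to the atoms depend at most logarithmically on $1/\varepsilon$. The away-step method of Zhao [8] and the D-optimal design methods of Li et al. [9] have constants that depend on the conditioning of the instance. The cutting-plane methods of Halbey et al. [10] treat Lipschitz objectives and depend polynomially on the dimension. Such bounds can be smaller than ours for a fixed instance as $\varepsilon\to0$, whereas (2) and our bounds are uniform over instances. For rank-one designs, Cohen et al. [11] bound the FW duality gap by $\varepsilon$ in $O((d/\varepsilon)\log(\widetilde N/d))$ full passes, keeping a weight for every atom.

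The exponent $1/3$ also appears in first-order minimization of Euclidean-smooth functions over the $\ell_1$ ball [12–15]. That setting has a different oracle and assumes a Lipschitz gradient.

Our proofs borrow several ideas.

- Charging violated constraints to a fixed optimal solution goes back to Clarkson [16]. Assadi [17] uses an approximate version for matchings.
- Balancing two measures of progress to obtain a cube root resembles the width reduction of [18].
- Lemma 5 is a barrier form of Khachiyan's progress estimate [19]; see also [2]. The averaging of logarithmic scores in Lemma 9 is a matrix form of an argument of Cover [20].
- The star instance in Appendix C is the usual sparsity argument [7, 21]. The chain instance adapts the tridiagonal worst-case quadratic [6]. Lemma 11 is a standard switching estimate.

## B Convergence Rate Analyses

Fix a minimizer $y^*=\sum_v\pi_vv$, where $\pi$ is a distribution on $\mathcal V$, and let $u^*=\mathcal Ay^*$. Optimality and (F1) give
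$$\langle w(u^*),a_v\rangle\le\theta\ \text{ for all }v,\quad\text{with equality if }\pi_v>0. \tag{3}$$
Let $P_t(v)\ge0$ be the decrease of $F$ under an exact line search from $y_t$ toward $v$. When $\delta_t>0$, define
$$\zeta_t=\frac{\delta_t}{2\theta},\qquad B_t=\{v:s_t(v)\ge\zeta_t\},\qquad Y_t=\sum_{v\in B_t}\big(P_t(v)+\delta_t\pi_v\big).$$
We drop the index $t$ when it is fixed, and we write $u=\mathcal Ay_t$. The function $\psi(s)=s^2/(2+s)$ is convex and increasing on $[0,\infty)$. Since $e^{-s}\ge(2-s)/(2+s)$ on this interval,
$$s-1+e^{-s}\ge\psi(s). \tag{4}$$

### B.1 General LHSCB Problems

**Lemma 5.** *If $s=s_t(v)\ge0$, then $P_t(v)\ge\psi(s)$.*

*Proof.* Let $\phi(\beta)=f(u+\beta a_v)$ for $\beta\ge0$. By (F1), $\phi''\le(\phi')^2$, so $e^{-\phi}$ is convex. Its tangent at zero gives $\phi(\beta)\le f(u)-\log(1+\beta\theta e^s)$. By homogeneity,
$$f\Big(\frac{u+\beta a_v}{1+\beta}\Big)\le f(u)-\log(1+\beta\theta e^s)+\beta\theta .$$
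Take $\beta\theta=1-e^{-s}$ and apply (4). ∎

**Lemma 6.** *If $\delta=\delta_t>0$, then $Y_t\ge\delta\big/\max\{2(\theta^2/\delta)^{1/3},\,6\min\{\delta,\theta\}\}$.*

*Proof.* For $u'\in\operatorname{int}\mathcal K$, put $\lambda=\langle w(u),u'\rangle/\theta>0$. Convexity and (F1) give $f(u'/\lambda)\ge f(u)$. Hence
$$f(u)-f(u')\le\theta\log\big(\langle w(u),u'\rangle/\theta\big). \tag{5}$$

Let $\mu=\pi(B)$ and $\bar s=\max_vs(v)$. Taking $u'=u^*$ in (5) gives
$$e^{2\zeta}\le\sum_v\pi_ve^{s(v)}\le\mu e^{\bar s}+(1-\mu)e^\zeta .$$
Thus $\mu(e^{\bar s}-e^\zeta)\ge e^{2\zeta}-e^\zeta\ge\zeta$. In particular $\mu>0$. With $z=\zeta/\mu$, we have $\bar s\ge\log(1+z)\ge2z/(2+z)$. Lemma 5 now gives
$$Y\ge\psi(\bar s)+\delta\mu\ge\frac{z^2}{(1+z)(2+z)}+\frac{\delta^2}{2\theta z}.$$
If $z\le1$, we split the last term in half and apply the AM-GM inequality:
$$Y\ge\frac{z^2}6+\frac{\delta^2}{2\theta z}\ge3\Big(\frac{\delta^4}{96\,\theta^2}\Big)^{1/3}\ge\frac\delta2\Big(\frac\delta{\theta^2}\Big)^{1/3}. \tag{6}$$
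If $z>1$ and $\delta\le\theta$, then $Y\ge1/6$, which suffices.

It remains to treat $\delta>\theta$. We claim that $\mu\theta\ge1-e^{-\delta/2}$. We may assume $\mu\theta<1$. Let $b=\sum_{v\in B}\pi_va_v$. By (F1) and (3), $\|b\|_{u^*}\le\langle w(u^*),b\rangle\le\mu\theta$. By (F2), the point $u^*-b$ is interior and
$$f(u^*-b)\le F^*-\log(1-\mu\theta).$$
On the other hand, $\langle w(u),u^*-b\rangle\le\theta e^\zeta$ by the definition of $B$. So (5) gives $f(u)-f(u^*-b)\le\delta/2$. Together these give $\delta/2\le-\log(1-\mu\theta)$, which is the claim. Since $\delta>\theta\ge1$, we obtain $Y\ge\delta\mu\ge\delta/(6\theta)$. ∎

Our potential combines the gap with the optimal mass that is not yet cached:
$$U_t=\pi(\mathcal V\setminus\mathcal W_t),\qquad\Phi_t=\delta_t(1+U_t)\in[\delta_t,2\delta_t].$$
Both $\delta_t$ and $U_t$ are nonincreasing, so
$$\Phi_t-\Phi_{t+1}\ge(\delta_t-\delta_{t+1})+\delta_t(U_t-U_{t+1})\ge0. \tag{7}$$
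Let $\mathbb E_t$ denote expectation given the history before $\mathcal R_t$ is drawn.

**Lemma 7.** *If $\delta_t>0$ and $\tau_t\le\zeta_t$, then $\mathbb E_t[\Phi_t-\Phi_{t+1}]\ge\min\{\psi(\zeta_t)/3,\ pY_t/2\}$.*

*Proof.* Whenever $\mathcal R_t\cup\mathcal W_t$ meets $B$, the algorithm moves toward an atom of $B$. By Lemma 5, it then gains at least $\psi(\zeta)$. This proves the claim if $\mathcal W_t$ meets $B$. It also proves the claim if $p|B|\ge1/2$, since $\mathcal R_t$ then misses $B$ with probability at most $(1-p)^{|B|}\le e^{-1/2}<2/3$.

Now suppose that $\mathcal W_t\cap B=\emptyset$ and $p|B|<1/2$. Given that $v\in B$ is sampled, each other atom is sampled with probability $(R-1)/(\widetilde N-1)\le p$. Therefore
$$\mathbb P(\mathcal R_t\cap B=\{v\})\ge p(1-p|B|)\ge p/2 .$$
On this event $v_t=v$, and $v$ enters the cache. By (7), $\Phi$ decreases by at least $P_t(v)+\delta_t\pi_v$. These events are disjoint, and summing over $v\in B$ gives $pY_t/2$. ∎

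**Lemma 8.** *Suppose that a positive function $\Lambda$ satisfies $Y_t\ge\delta_t/\Lambda(\eta)$ whenever $0<\eta\le\delta_t\le\Delta$. Define*
$$D(\eta)=\frac{8\theta^2}\eta+2\theta,\qquad H(\eta)=3D(\eta)+\frac{2\Lambda(\eta)}p,$$
$$J=\Big\lceil\log_2\frac{2\Delta}\varepsilon\Big\rceil,\qquad\eta_j=2^{J-j}\,\frac\varepsilon4 .$$
*Run stages $j=1,\dots,J$, where stage $j$ has $\lceil4H(\eta_j)\rceil$ iterations and thresholds in $[0,\eta_j/(2\theta)]$. Then $\mathbb E[\delta_T^2]\le\varepsilon^2$ at the end.*

*For the staged thresholds, which equal $\eta_j/(2\theta)$ in stage $j$, we also have $\mathbb E[M^2]^{1/2}\le8\sum_jD(\eta_j)$.*

*Proof.* Fix a stage, and let $\eta=\eta_j$ and $H=H(\eta)$. Note that $\psi(\delta/(2\theta))=\delta/D(\delta)$ and that $D$ is decreasing.

If $\delta_t\ge\eta$, Lemma 7 gives $\mathbb E_t[\Phi_t-\Phi_{t+1}]\ge\delta_t/H\ge\Phi_t/(2H)$. If $\delta_t<\eta$, then $\Phi_t<2\eta$. Since $\Phi_{t+1}^2\le\Phi_t\Phi_{t+1}\le\Phi_t^2$, in both cases
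$$\mathbb E_t[\Phi_{t+1}^2]\le\Big(1-\frac1{2H}\Big)\Phi_t^2+\frac{4\eta^2}{2H}.$$
Hence, if $\mathbb E[\Phi^2]\le(8\eta_j)^2$ at the start of the stage, then at its end
$$\mathbb E[\Phi^2]\le(64e^{-2}+4)\eta_j^2\le(4\eta_j)^2 .$$
We have $\Phi_0\le2\Delta\le8\eta_1$, $4\eta_j=8\eta_{j+1}$, and $4\eta_J=\varepsilon$. The first claim follows by induction.

With staged thresholds, each move in stage $j$ gains at least $\eta_j/D(\eta_j)$ by Lemma 5. The gap at the start of the stage has $L^2$ norm at most $8\eta_j$. So the number of moves in the stage has $L^2$ norm at most $8D(\eta_j)$. Minkowski's inequality gives the second claim. ∎

*Proof of Theorem 2.* The $\eta_j$ form a geometric sequence below $\Delta/2$. Therefore, for $q\in\{1/3,1/2,1\}$ and $a>0$,
$$\sum_j\eta_j^{-q}=O(\varepsilon^{-q}),\qquad|\{j:\eta_j>a\}|\le\log_2(1+\Delta/a). \tag{8}$$
We have $D(\eta)\le10\theta^2/\eta$ for $\eta\le\theta$, and $D(\eta)\le10\theta$ otherwise. So $\sum_jD(\eta_j)=O(\overline M)$, which bounds the moves. It also gives
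$$T=O\Big(\overline M+\frac1p\sum_j\Lambda(\eta_j)\Big). \tag{9}$$
By Lemma 6, we may take $\Lambda(\eta)=\max\{2(\theta^2/\eta)^{1/3},6b\}$ with $b=\min\{\Delta,\theta\}$. The second entry is the larger one only if $\eta>\theta^2/(27b^3)\ge1/(27\Delta)$. By (8),
$$\sum_j\Lambda(\eta_j)\le O\big((\theta^2/\varepsilon)^{1/3}\big)+6b\log_2(1+27\Delta^2).$$
Substituting this in (9) proves the theorem. ∎

### B.2 D-Optimal Design

**Lemma 9.** *Let $f=-\log\det$ and $\delta=\delta_t>0$. There is $z\ge\zeta_t$ such that*
$$\pi(B_t)\ge\frac\delta{2dz},\qquad\sum_{v\in B_t}P_t(v)\ge\max\Big\{\psi(z),\ \frac{\delta z}{4(2+z)}\Big\}.$$

*Proof.* Scores, gaps, and line searches are invariant under congruence, so assume $u^*=I$. Let $W=u^{-1}$, so that $\delta=\operatorname{tr}\log W$. For $\pi_v>0$, put
$$\rho_v=a_v/d,\qquad\ell_v=\operatorname{tr}(\rho_v\log W),\qquad k_v=\max\{1,\lfloor d\pi_v\rfloor\}\ge d\pi_v/2 .$$
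By (3), $\operatorname{tr}\rho_v=1$. Jensen's inequality gives $\ell_v\le\log\operatorname{tr}(\rho_vW)=s(v)$. Since $\sum_v\pi_v\rho_v=I/d$, we have $\sum_v\pi_v\ell_v=\delta/d=2\zeta$.

We first show that
$$P(v)\ge k_v\psi(\ell_v)\quad\text{if }\ell_v\ge0. \tag{10}$$
Let $c\ge0$, and let $\Pi$ be an orthogonal projector. Choose an orthonormal basis $(q_i)$ of its range that diagonalizes $\Pi W\Pi$. By Jensen's inequality,
$$\log\det(I+cW^{1/2}\Pi W^{1/2})=\sum_i\log(1+c\,q_i^\top Wq_i)\ge\operatorname{tr}\big(\Pi\log(I+cW)\big).$$
The first expression is concave in $\Pi$ and the last is linear. So the inequality between them extends to all $0\preceq\Pi\preceq I$, since these matrices are convex combinations of projectors.

We apply it to $\Pi=k_v\rho_v$. This is allowed because $\rho_v\preceq I$ and $d\pi_v\rho_v\preceq u^*=I$. With $\beta=ck_v/d$,
$$\log\det(u+\beta a_v)-\log\det u\ge k_v\operatorname{tr}\big(\rho_v\log(I+cW)\big)\ge k_v\log(1+ce^{\ell_v}).$$
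The last step uses the convexity of $x\mapsto\log(1+ce^x)$. Dividing $u+\beta a_v$ by $1+\beta$ costs $d\log(1+\beta)\le ck_v$. Taking $c=1-e^{-\ell_v}$ and using (4) proves (10).

Now let $B'=\{v:\pi_v>0,\ \ell_v\ge\zeta\}\subseteq B$. Then $\sum_{v\in B'}\pi_v\ell_v\ge\zeta$. So the $\pi$-average of $\ell_v$ over $B'$ is at least $z:=\zeta/\pi(B')\ge\zeta$. This choice of $z$ gives $\pi(B)\ge\pi(B')=\delta/(2dz)$.

By (10), the sum of $P(v)$ over $B'$ is at least $\psi(z)$, since some $\ell_v\ge z$. By (10) and the convexity of $\psi$, it is also at least
$$\frac d2\,\pi(B')\,\psi(z)=\frac{\delta z}{4(2+z)}.\qquad∎$$

*Proof of Theorem 3.* (a) Take $z$ from Lemma 9. If $z\ge1$, then $Y\ge\delta/12$. If $z<1$, then
$$Y\ge\frac{\delta z}{12}+\frac{\delta^2}{2dz}\ge\delta\sqrt{\frac\delta{6d}}\qquad\text{and}\qquad Y\ge\frac{z^2}3+\frac{\delta^2}{2dz}\ge\frac\delta2\Big(\frac\delta{d^2}\Big)^{1/3},$$
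where the last step is as in (6). So Lemma 8 applies with
$$\Lambda(\eta)=12+3\min\{(d/\eta)^{1/2},(d^2/\eta)^{1/3}\}.$$
For $\eta\le d$, the minimum is at least one and absorbs the constant. At most $\log_2(1+\Delta/d)$ stages have $\eta_j>d$. The claim follows from (8) and (9).

(b) Without a cache, the proof of Lemma 7 gives
$$\mathbb E_t[\delta_t-\delta_{t+1}]\ge\min\Big\{\frac{\psi(\zeta_t)}3,\ \frac p2\sum_{v\in B_t}P_t(v)\Big\}.$$
Since $z\ge\delta/(2d)$ in Lemma 9, the sum is at least $\delta/(4+16d/\delta)$. The first part of the proof of Lemma 8 therefore applies with $\Phi_t=\delta_t$ and $\Lambda(\eta)=4+16d/\eta=2D(\eta)/d$. Then (9) gives $T=O(\overline M+\overline M/(pd))$, which is the claim. ∎

## C Proofs of the Lower Bounds

In this appendix, $\theta\ge3$, $\varepsilon\le1/128$, and $\kappa=\theta^2/\varepsilon$. We describe atoms by their images $a_v$. Each atom also carries a distinct *label* in one extra coordinate, which $\mathcal A$ deletes. Thus several atoms may have the same image.

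### C.1 The Barrier

Let $\mathcal K=\{(r,x):r\ge\|x\|\}$ be the second-order cone, which is self-dual. The function
$$\varphi(w_0,\bar w)=-\log(w_0^2-\|\bar w\|^2)-(\theta-2)\log w_0$$
is a sum of self-concordant functions and is a $\theta$-LHSCB for $\mathcal K$. Let $f$ be its conjugate from (F3). If $w(r,x)=w_0(1,\xi)$, then (F3) gives
$$r=\frac1{w_0}\Big(\frac2{1-\|\xi\|^2}+\theta-2\Big)\ge\frac\theta{w_0},\qquad x=-\frac{2\xi}{w_0(1-\|\xi\|^2)}. \tag{11}$$
At $o=(1,0)$, we get $w(o)=(\theta,0)$ and $\nabla^2f(o)=\operatorname{diag}(\theta,\frac{\theta^2}2I)$. Substituting $w=\theta(1,\xi)$ with $\|\xi\|<1$ in the supremum that defines $f$ gives
$$f(r,x)\ge f(o)-\theta\big(r-1+\langle\xi,x\rangle\big)+\log(1-\|\xi\|^2). \tag{12}$$
In every instance below, $y_0$ is an atom with image $o$.

### C.2 Proof of Proposition 1

Let $x$ be scalar and $\gamma=4\varepsilon/\theta\le1/96$. Take the atoms $a_\pm=(1+\gamma,\pm1/2)$ and $\widetilde N-2$ copies of $o$. Since $f$ is even and convex in $x$, we have $f(r,x)\ge f(r,0)=f(o)-\theta\log r$. Hence $\delta_0=\theta\log(1+\gamma)\le1$, and the gap at $(r,x)$ is at least
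$$\theta\log\frac{1+\gamma}r\ge\frac{\theta(1+\gamma-r)}{1+\gamma}.$$

We claim that all iterates satisfy $|x|\le9\gamma/\theta\le1/4$. A step toward $o$ preserves this. Consider a step of size $\alpha>0$ from $(r,x)$ toward $a_+$, ending at $(r',x')$. The case of $a_-$ is symmetric. We have $x'>x$, so we may assume $x'>0$. By (11), $w(r',x')=w_0(1,\xi)$ with $\xi<0$. Optimality of the line search gives
$$(1+\gamma-r)+\xi(1/2-x)\ge0 .$$
Since $r\ge1$, this implies $|\xi|\le4\gamma$. By (11),
$$x'\le\frac{8\gamma(1+\gamma)}{\theta(1-16\gamma^2)}\le\frac{9\gamma}\theta,$$
which proves the claim.

It follows that every step toward $a_\pm$ has $\alpha\le4|x'-x|\le72\gamma/\theta$. Such a step raises $r$ by at most $72\gamma^2/\theta$, and it occurs with probability at most $2p$. Steps toward $o$ do not raise $r$. For $T\le\kappa/(1152p)$, we get
$$\mathbb E[r_T]\le1+144pT\gamma^2/\theta\le1+\gamma/2 .$$
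Thus $\mathbb E[\delta_T]\ge2\varepsilon/(1+\gamma)>\varepsilon$. ∎

### C.3 Proof of Theorem 4

For an integer $L\ge1$, we now put $\gamma=\sqrt{8\varepsilon/L}$ and $\beta=2\gamma/\theta$. For a set $I$ of $L$ coordinates, let $u_I=(1+\gamma\beta L,\frac\beta2\mathbf 1_I)$. We say that a set $Q$ of coordinates *covers* a point $(r,x)$ if $r-1\le2\gamma\langle\mathbf 1_Q,x\rangle$. The points covered by $Q$ form a convex set.

**Lemma 10.** *We have $f(u_I)\le f(o)-8\varepsilon$. If $|Q|\le L$ and $Q$ covers $u$, then $f(u)\ge f(o)-64\varepsilon|Q|/L$. In particular, if $u_I$ is feasible and $|Q|\le L/16$, then every point covered by $Q$ has gap at least $4\varepsilon$.*

*Proof.* For $h=u_I-o$, we have $\langle w(o),h\rangle=16\varepsilon$ and
$$\|h\|_o^2=256\varepsilon^2/\theta+4\varepsilon\le8\varepsilon\le1/16 .$$
The first claim follows from (F2), since $\omega(z)\le z^2$ for $0\le z\le1/2$.

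For the second, apply (12) with $\xi=-2\gamma\mathbf 1_Q$. Here $\|\xi\|^2=32\varepsilon|Q|/L\le1/4$, so $\log(1-\|\xi\|^2)\ge-2\|\xi\|^2$. ∎

**Lemma 11.** *Let $\sigma$ be a uniformly random perfect matching of a bipartite graph with $m\ge8$ vertices per side. Suppose that each vertex has at most $m/8$ non-neighbors on the other side. Then every edge $(i,j)$ satisfies*
$$\frac1{3m}\le\mathbb P(\sigma(i)=j)\le\frac4{3m}.$$

*Proof.* Let $q=\mathbb P(\sigma(i)=j)$. Suppose that $\sigma(i)=j$. For at least $3m/4$ vertices $i'$, including $i$, exchanging the partners of $i$ and $i'$ gives a perfect matching. The result determines $i'$, as the partner of $j$, and hence determines $\sigma$. So $q\cdot3m/4\le1$.

Suppose that $\sigma(i)\ne j$, and let $i'=\sigma^{-1}(j)$. For at least $3m/4-2\ge m/2$ vertices $i''\notin\{i,i'\}$, the reassignment
$$i\mapsto j,\qquad i'\mapsto\sigma(i''),\qquad i''\mapsto\sigma(i)$$
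gives a perfect matching. The result and the pair $(i',i'')$ determine $\sigma$. So $(1-q)m/2\le qm^2$, and $q\ge1/(2m+1)$. ∎

**The star instance.** Let $L=\min\{\lfloor\kappa/32\rfloor,\widetilde N-1\}$. Take the atoms $(1+\gamma,e_i/2)$ for $i\in[L]$, and let all other atoms be copies of $o$. Since $\beta L=\sqrt{32L/\kappa}\le1$, the point $u_{[L]}$ is feasible. Since $[L]$ covers all atoms, $\delta_0\le64\varepsilon\le1$.

Let $Q$ be the set of $i\in[L]$ whose atom is returned. Then $Q$ covers the output, and $\mathbb E|Q|\le\min\{T,pLT\}$. If $T\le\max\{L,1/p\}/32$, then $|Q|\le L/16$ with probability at least $1/2$. By Lemma 10, the expected gap is then at least $2\varepsilon$. We conclude that
$$T=\Omega\big(\min\{\kappa,\widetilde N\}+1/p\big). \tag{13}$$
This proves the theorem if $\kappa>\widetilde N$, if $\kappa<2^{20}$, or if $p>1/8$.

From now on, assume $2^{20}\le\kappa\le\widetilde N$ and $p\le1/8$. By (13), it suffices to show that $T=\Omega(\min\{\widetilde N,\kappa^{1/3}/p\})$.

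**The chain instance.** Let $n=\widetilde N-2$ and $L=\lfloor(\kappa/32)^{1/3}\rfloor$, so that $32\le L\le n/10$. Draw a uniformly random permutation $\sigma$ of $[n]$. The atoms are $o$, the *root* $(1+\gamma,e_1/2)$, and
$$\big(1,\ (e_{\sigma(i)}-e_i)/2\big)\quad\text{with label }i,\qquad i\in[n].$$
We view the last atom as an edge with *tail* $i$ and *head* $\sigma(i)$.

Let $i_1=1,i_2,\dots$ be the cycle of $\sigma$ through vertex 1. Its length is uniform on $[n]$, so it is at least $L$ with probability at least $9/10$. In that case, give weight $\beta L$ to the root and weight $\beta(L-k)$ to the edge with tail $i_k$, for $k<L$. These weights sum to at most $\beta L^2=\sqrt{32L^3/\kappa}\le1$. Putting the remaining weight on $o$ shows that $u_{\{i_1,\dots,i_L\}}$ is feasible.

We next check that $\delta_0\le1$ for every $\sigma$. Set $\xi_{i_k}=-2\gamma(1-(k-1)/L)$ on the first $L$ vertices of the cycle, or on the whole cycle if it is shorter. Set $\xi_i=0$ elsewhere. Every atom satisfies $r-1+\langle\xi,x\rangle\le\gamma/L$, and $\|\xi\|^2\le32\varepsilon$. Since $L^3\ge\kappa/256$, inequality (12) gives
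$$\delta_0\le\theta\gamma/L+64\varepsilon\le110\varepsilon\le1 .$$

**Simulating the oracle.** Fix the random bits of the method. We expose $\sigma$ gradually by two operations. A *test* asks whether $\sigma(i)=j$. A *reveal* discloses the edge at a given tail or head.

Let $Q$ be the set of vertices reachable from vertex 1 along known edges. The *frontier* is the vertex of $Q$ whose outgoing edge is unknown, if there is one. In each call, we draw the sampled labels and proceed as follows.

1. While the frontier is a sampled label, reveal its outgoing edge.
2. List all possible atoms with sampled labels in the oracle's order of preference. Scan the list, skipping pairs that were rejected earlier or that conflict with a known edge. Return the first atom that is known to be present or that passes its test.
3. During the scan, as soon as an unmatched tail or head has been in $\lceil n/20\rceil$ failed tests in total, reveal its edge.

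This returns the correct answer. We *abort* if more than $n/40$ edges become known, or if step 3 discloses the outgoing edge of the frontier.

Given the history, $\sigma$ is uniform among the permutations that contain the known edges and avoid the rejected pairs. Before each operation, there are $m\ge39n/40$ unmatched tails and as many unmatched heads. Each of them lies in at most $\lceil n/20\rceil\le m/8$ rejected pairs. By Lemma 11, every unrejected pair of an unmatched tail and an unmatched head is an edge with conditional probability in
$$\Big[\frac1{3n},\ \frac2n\Big]. \tag{14}$$

**Growth of $Q$.** Each unmatched head starts a maximal path of known edges, possibly a single vertex. These paths are vertex-disjoint. A reveal in step 1 attaches one of them to $Q$. By (14), it adds at most $(2/n)\cdot n=2$ vertices in conditional expectation. The paths have distinct ends, so the new frontier is a sampled label with conditional probability at most $2R/n\le1/2$.

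At the start of a call, the frontier is sampled with probability at most $p$. So step 1 makes at most $2p$ reveals per call in expectation. The total growth $Z$ of $Q$ caused by step 1 therefore satisfies $\mathbb E[Z]\le4pT$, and
$$\mathbb P(Z>L/32)\le128\,pT/L .$$
Step 2 never tests the frontier as a tail. Hence $|Q|=1+Z$ at the end, unless we abort.

**Probability of aborting.** Each call has at most one successful test. By the lower bound in (14), the expected total number of tests is at most $3nT$. Each failed test involves one tail and one head, so step 3 makes at most $2\cdot3nT/(n/20)=120T$ reveals in expectation. The expected number of known edges is thus at most $T+120T+2pT\le122T$. By Markov's inequality, the first kind of abort has probability at most $4880T/n$.

A tail revealed in step 3 has just been tested, so it is not the frontier. A head revealed in step 3 is matched to the frontier with conditional probability at most $2/n$. There are at most $n/40+1$ reveals, so the second kind of abort has probability at most $1/10$.

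**Conclusion.** Suppose that $T\le c'\min\{n,L/p\}$ for a small absolute constant $c'>0$. Then
$$\frac1{10}+\frac{128\,pT}L+\frac{4880\,T}n+\frac1{10}\le\frac12 .$$
So with probability at least $1/2$, the cycle has length at least $L$, we do not abort, and $|Q|\le1+L/32\le L/16$.

The set $Q$ contains vertex 1, and no known edge leaves it. It therefore covers $o$, the root, and every known edge. On the event above, it covers the output, and Lemma 10 gives a gap of at least $4\varepsilon$.

The expected gap over $\sigma$, the samples, and the random bits of the method is thus at least $2\varepsilon$. Hence it exceeds $\varepsilon$ for some fixed $\sigma$, contrary to the assumption of the theorem. This shows that $T=\Omega(\min\{\widetilde N,\kappa^{1/3}/p\})$. Together with (13), it proves Theorem 4. ∎
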